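# Directed Spanning Trees That Share Few Routers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *router* of a directed spanning tree is a node that is neither the root nor a leaf. The *load* of a family of spanning trees is the largest number of trees in which one node is a router. In acyclic digraphs with $n$ nodes, rooted node connectivity $2t\ln n$ guarantees $t$ trees of load 1. In general digraphs, connectivity $\sqrt n-1$ does not even guarantee two.

Our main result is that load 2 removes this obstacle: for an absolute constant $C$, every digraph of rooted connectivity at least $Ct^2\log^{25}n$ has $t$ spanning trees such that each non-root node is a leaf in all but at most two of them. We also consider maximizing the number of trees of load 1. We give a randomized $O(\sqrt{n\log n})$-approximation algorithm and show that ratio $n^{1/2-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$. On acyclic digraphs, ratio $O(\log n)$ is achievable.

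## 1 Introduction

A broadcast along a spanning tree divides the nodes of a network into receivers, which only listen, and routers, which must forward the message. For a single broadcast one wants few routers. This is the problem Maximum Leaf Spanning Tree (MLST). When many broadcasts run in the same network, one also wants different nodes to do the forwarding.

We study this second goal on digraphs with a root $r$. The *load* of a family of $r$-rooted spanning trees is the maximum, over all nodes $v\ne r$, of the number of trees in which $v$ is a router. The problem Router-Disjoint Spanning Trees (RDST) asks for a largest family of load 1.

A digraph is *$k$-connected* if, after the deletion of any fewer than $k$ non-root nodes, all remaining nodes are reachable from $r$. Every spanning tree has a router in every separating set, so a large family of small load requires high connectivity. We ask when high connectivity suffices.

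**Previous results and related work.** Schwartges, Spoerhase and Wolff [13] gave a 2-approximation algorithm for MLST on acyclic digraphs, at a time when the best ratio for general digraphs was 92 [7]. They presented this as a case in which acyclicity helps in tree-based network design. Their work motivates our comparison of the two classes.

On acyclic digraphs, RDST is a covering problem. Color the nodes randomly with $t$ colors. If $k\ge 2t\ln n$, then with positive probability every node not adjacent to $r$ has in-neighbors of all colors, and this gives $t$ trees of load 1. This is the standard argument for the domatic number [9]. It yields an $O(\log n)$-approximation.

For undirected graphs, Censor-Hillel, Ghaffari and Kuhn [3] constructed $k$ connected dominating sets of load $O(\log n)$, and $\Omega(k/\log^5n)$ disjoint ones. The latter bound was improved to $\Omega(k/\log^2 n)$ [2]. These are the closest earlier results. They use the fact that components of a dominating set can be joined by paths with at most two inner nodes. In digraphs such paths can be arbitrarily long.

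Edge-disjoint directed spanning trees are characterized by Edmonds' theorem [8]. Its exact analog for independent trees is false [11]. Maheshwari, Murali and Smid [12] recently studied completely independent spanning arborescences, a notion closely related to load 1.

**Our contribution.** We prove the following for general digraphs.

- **Load $O(\log n)$.** Every $k$-connected digraph has $k$ trees of load $O(\log n)$ (Theorem 1).
- **Load 2.** If $k\ge Ct^2\log^{25}n$, there are $t$ trees of load at most 2 (Theorem 2). This is our main result. It is an existence theorem.
- **Load 1.** Connectivity $\sqrt n-1$ does not guarantee two trees of load 1 (Section 3.4). RDST has a randomized $O(\sqrt{n\log n})$-approximation algorithm (Theorem 1), and ratio $n^{1/2-\varepsilon}$ is NP-hard (Theorem 3).

For RDST, acyclicity therefore makes the difference between a logarithmic and a polynomial ratio. Allowing a node to serve in two trees brings the required connectivity back to a polynomial in $t$ and $\log n$. By comparison, directed disjoint-paths problems retain polynomial hardness for every constant congestion [5].

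Throughout, $G$ has $n$ nodes, all reachable from $r$, and no edge enters $r$. We exclude the trivial case that $r$ is adjacent to all nodes, so $k<n$. A *$q$-sample* of a set contains each element independently with probability $q$, its *density*. A *source* of a digraph is a strong component without entering edges. Its *basin* consists of the nodes that are reachable from it and from no other source. Distinct basins are disjoint.

## 2 Merging Algorithm

We first merge sources in rounds, using fresh randomness in each round as in [3]. The connecting paths may be long, but they run inside disjoint basins.

**Lemma 1.** *Given a $k$-connected digraph, one can compute in expected polynomial time a spanning tree in which each node is a router with probability $O(\log n/k)$.*

*Proof.* We maintain a set $S$, initially empty. Let $G_S$ contain all nodes and the edges leaving nodes of $S\cup\{r\}$. While $G_S$ has a source other than $\{r\}$, we perform the following round.

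For each such source $K$, fix $v\in K$ and $k$ internally disjoint $r$–$v$ paths in $G$. On each path, call the last node outside the basin of $K$ its *start*. The out-neighbors of $r$ lie outside the basin, so the $k$ starts are distinct. Draw one $(1/k)$-sample of all nodes. If some start of $K$ is sampled, choose a sampled start uniformly and add the rest of its path to $S$, including the start and excluding $v$. In this case $K$ *succeeds*, and it becomes reachable from another source.

In one round, a node is added as a start with probability at most $1/k$. It is added as an inner node with probability at most $1/k$, since it lies in at most one basin and on at most one path of that basin.

Each new non-root source contains an unsuccessful old source or at least two old non-root sources. A source succeeds with probability at least $1-1/e$. Hence the number of non-root sources shrinks in expectation by a factor of at most $1/2+1/(2e)$, and the expected number of rounds is $O(\log n)$. At the end we output any spanning tree of $G_S$. □

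**Theorem 1.** *In a $k$-connected digraph one can find, in expected polynomial time, $k$ spanning trees of load $O(\log n)$, and also $\max\{1,\Omega(k^2/(n\log n))\}$ spanning trees of load 1. The latter gives an $O(\sqrt{n\log n})$-approximation for RDST.*

*Proof.* The first claim follows from $k$ independent runs of Lemma 1 and the Chernoff bound.

For the second, repeatedly compute a tree and delete the outgoing edges of its routers. As long as at most $k/2$ routers have been used, the digraph is $\lceil k/2\rceil$-connected. By Lemma 1 and Markov's inequality, we then find a next tree with $O(n\log n/k)$ routers.

If $k$ is the connectivity of $G$, then $\mathrm{OPT}\le k$. The ratio is thus $O(\min\{k,\,n\log n/k\})=O(\sqrt{n\log n})$. □

## 3 Trees of Load Two

Long paths chosen independently for different trees will intersect, so Lemma 1 does not give constant load. We instead build one hierarchy of node sets, called blocks, for all $t$ trees. We then route the trees from the top of the hierarchy downwards. A path that gets in the way inside a block is stopped, led to a distinguished node of the block, and carried from there to the place where it leaves the block.

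### 3.1 Tools

We use two published results.

**Spread theorem** (a consequence of [10, Theorem 1.1]). *There is a constant $K_0$ with the following property. Let $A$ be a random subset of a set with at most $n$ elements such that $\Pr[B\subseteq A]\le q^{|B|}$ for all $B$. Then a $(K_0q\log n)$-sample contains a set in the support of $A$ with probability at least $1/2$.*

**Confluent flow theorem** [4]. *Suppose that node demands in a digraph can be routed to a set of $\pi$ sinks with at most $h$ units passing through any node. Then they can be routed along node-disjoint in-trees rooted at the sinks with at most $h(1+\ln\pi)$ units passing through any node.*

The next lemma adapts the stable-matching technique for rerouting paths; see [6].

**Lemma 2.** *Consider at most $w$ pairwise disjoint sequences of distinct nodes, and a family of linearly ordered node sets called targets. Suppose that each node lies in at most $b$ targets. Then there are prefixes of the sequences, with union $Y$, such that*

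1. *$Y$ meets at most $wb$ targets, and*
2. *every proper prefix ends at a node that is the smallest element of $Y$ in some target.*

*Proof.* Begin with empty prefixes. While a proper prefix violates (2), extend it by one node. Throughout, the smallest element of $Y$ in any target that $Y$ meets is the last node of a prefix, because we never move past such a node. This gives (1). □

We now fix the parameters. Replace $r$ by a set $R$ of $k$ copies, and let $n$ denote the new number of nodes. After deleting fewer than $k$ nodes, every remaining node is reachable from a remaining node of $R$. Put
$$\Lambda=\lceil\log_2n\rceil,\quad \lambda=\frac{k}{8\Lambda^2},\quad \pi=\Big\lfloor\frac\lambda8\Big\rfloor,\quad w=t\Lambda,\quad M=w\Lambda^2,\quad p=\frac{\Lambda^8}{\lambda}.$$
For a large enough constant $C$, the hypothesis $k\ge Ct^2\log^{25}n$ implies that $n$ is large and that
$$\lambda\ge4w^2\Lambda^{21}.\tag{1}$$

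### 3.2 Blocks

A *block* is a set $a$ of nodes outside $R$, together with between $k/2$ and $k$ *starts*, which are nodes outside $a$. The starts are partitioned into *groups* of size at most $\Lambda^4$. There are two kinds of blocks.

- A *singleton* $\{v\}$ has $k$ in-neighbors of $v$ as starts. Each forms a group of its own.
- A *composite* block $a$ has $\pi$ distinguished nodes, its *ports*. Each group has a *funnel*: an in-tree in $G[a]$ that is rooted at a port and contains an out-neighbor of every start in the group. The funnels of $a$ are node-disjoint.

Let $\mathcal A$ be a family of disjoint blocks with union $Q$. A nonempty subfamily $\mathcal W$ is *closed* if each of its members has at most $\lambda$ starts in $Q\setminus\bigcup\mathcal W$. We call $\mathcal A$ *cohesive* if each member has more than $\lambda$ starts in $Q$ and any two closed subfamilies intersect. A cohesive family has at least two members.

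We show how to turn the union $Q$ of a cohesive family into a block. We call the members of the family the *children* of $Q$.

A *deletion* $X$ specifies for each child a set of deleted starts. Its *size* is the largest number deleted at one child. For $S\subseteq Q$, let $D(S,X)$ be the digraph on the children that has an edge $a\to a'$ whenever $S\cap a$ contains an undeleted start of $a'$. Such a start is a *witness* of the edge.

For a node set $E$, the deletion $X(E)$ consists of all groups that meet $E$. We call $E$ *light* if it contains at most $\lambda/(8\Lambda^4)$ starts of each child. Then $X(E)$ has size at most $\lambda/8$. By the Chernoff bound, a sample of density at most $\Lambda^{-7}$ is light with probability at least $1-n^{-20}$.

**Lemma 3.** *Let $X$ have size at most $\lambda/2$, and let $S$ be a sample of $Q$ of density at least $\Lambda^3/\lambda$. With probability at least $1-n^{-20}$, the digraph $D(S,X)$ has a unique source.*

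*Proof.* The property is preserved when $S$ grows. So it suffices to expose $\Lambda$ independent $(\Lambda^2/\lambda)$-samples, one per round.

Suppose there are $s$ sources before a round. At most one of their basins contains a closed subfamily. The members of any other basin can be ordered so that each has more than $\lambda$ starts in earlier members or in children outside the basin. More than $\lambda/2$ of these starts are undeleted.

Except with probability $ne^{-\Lambda^2/2}$, the new sample contains such a start for each of these members. All sources but one then become reachable from other old sources, so at most $1+(s-1)/2$ sources remain. After $\Lambda$ rounds there is only one. □

The source in Lemma 3 depends on the sample. We need entry points that can be fixed in advance. A node $x\in Q$ *spreads* in $D(S,X)$ if every child is reachable from a child of which $x$ is an undeleted start.

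**Lemma 4.** *For every deletion $X$ of size at most $\lambda/2$, some node $x\in Q$ spreads in $D(S,X)$ with probability at least $1-n^{-10}$ when $S$ is a $p$-sample.*

*Proof.* First let $S$ have density $q=\Lambda^3/\lambda$. Every child has an undeleted start in $Q$, so some node spreads whenever the source is unique. By Lemma 3, a fixed node $x_0$ spreads with probability at least $1/(2n)$. Let $\nu$ be the law of $S$ conditioned on this event. Then $\nu(B\subseteq S)\le2nq^{|B|}$ for all $B$.

Following the usual argument from [1], choose an inclusion-maximal set $Z$ with $\nu(Z\subseteq S)\ge(2q)^{|Z|}$. Then $|Z|\le\Lambda+1$. By maximality, the set $S\setminus Z$, conditioned further on $Z\subseteq S$, satisfies the hypothesis of the spread theorem with parameter $2q$.

Hence, for a $(\Lambda^5/\lambda)$-sample $S'$, the node $x_0$ spreads in $D(S'\cup Z,X)$ with probability at least $1/2$. Assume that it does. Put $Z'=Z\cup\{x_0\}$ and $\mu=\lambda/(2|Z'|)$. For $z\in Z'$, let $\mathcal Y_z$ consist of the children that are reachable in $D(S',X)$ from a child of which $z$ is an undeleted start. The families $\mathcal Y_z$ cover $\mathcal A$.

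Let $\mathcal W_z$ be the largest subfamily of $\mathcal A\setminus\mathcal Y_z$ whose members each have at most $\mu$ undeleted starts in $Q\setminus\bigcup\mathcal W_z$. Any nonempty intersection of such families is closed, since $|Z'|\mu+\lambda/2=\lambda$. If all $\mathcal W_z$ were nonempty, cohesiveness and induction would give them a common member. This contradicts the covering property.

Thus $\mathcal W_z=\emptyset$ for some $z$. The children outside $\mathcal Y_z$ can then be ordered so that each has more than $\mu$ undeleted starts in $\mathcal Y_z$ or in earlier children. After adding a second $(\Lambda^5/\lambda)$-sample, $z$ spreads with probability $1-o(1)$.

Consequently, a fixed $x\in Z'$ spreads with probability at least $1/(3|Z'|)$ at density $2\Lambda^5/\lambda$. A $p$-sample can be coupled to contain $\lfloor\Lambda^3/2\rfloor$ independent samples of that density. This reduces the failure probability below $n^{-10}$. □

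We distinguish two types of cohesive families. A child is *strong* for a deletion $X$ if, for a $(2pM)$-sample $S$, it reaches all children in $D(S,X)$ with probability at least $1-n^{-10}$. A singleton is never strong, because it has outgoing edges only if its node is sampled.

**Type I.** Every deletion of size at most $\lambda/8$ has a strong child. Put $X_0=\emptyset$, $p_Q=2pM$ and $\varepsilon=1/\Lambda$. The ports of $Q$ will be those of one child $a^*$. We say that a port *works* in $D(S,X)$ if $a^*$ reaches all children.

**Type II.** Some deletion $X_0$ of size at most $\lambda/8$ has no strong child. Put $p_Q=p$ and $\varepsilon=1/(w\Lambda)$. We say that a port *works* if it spreads.

In type II, suppose a child reaches all children in $D(S,X_0)$ with probability $\eta$ for a $2p$-sample $S$. Since the child is not strong, $(1-\eta)^M>n^{-10}$. Therefore
$$\eta M\le7\Lambda.\tag{2}$$
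In both types, (1) gives
$$2p_QM\cdot\Lambda/\varepsilon\le\Lambda^{-7}.\tag{3}$$

**Lemma 5.** *One can choose $\pi$ ports of $Q$ such that each port $x$ has the following property. With probability at least $1-\varepsilon$, a $(2p_QM)$-sample $E$ satisfies*
$$\Pr_S\big[x\text{ works in }D(S,X_0\cup X(E))\big]\ge1-n^{-10},\tag{4}$$
*where $S$ is a $p_Q$-sample.*

*Proof.* Let $E^*$ be the union of $s=\Lambda/\varepsilon$ independent copies of $E$. By (3), it is light with probability at least $1/2$. If (4) holds for $E^*$, then it holds for all $s$ copies. So if (4) holds for $E^*$ with probability at least $1/(2n)$, it holds for $E$ with probability at least $(2n)^{-1/s}\ge1-\varepsilon$.

In type I, every light $E^*$ has a child that is strong for $X(E^*)$. One fixed child $a^*$ is therefore strong with probability at least $1/(2n)$. We take its ports.

In type II, we choose the ports one at a time. For light $E^*$, apply Lemma 4 to the deletion consisting of $X_0$, $X(E^*)$ and the ports already chosen. Its size is at most $3\lambda/8$. The resulting node is not among the chosen ports and satisfies (4) for $E^*$. One fixed node arises with probability at least $1/(2n)$. We take it as the next port. □

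**Lemma 6.** *The set $Q$, with these ports, can be made a composite block.*

*Proof.* Repeat the following $h=\lceil k/(2\pi)\rceil$ times. Take $\pi$ disjoint paths from $R$ to the ports that avoid all starts chosen so far. They exist by Menger's theorem, since fewer than $k/2$ starts have been chosen. On each path, make the last node outside $Q$ a start.

We obtain $h\pi\in[k/2,k]$ starts. Consider the digraph formed by $G[Q]$ and the edges from the starts into $Q$. Each start can send one unit to the ports so that at most $h$ units pass through any node. The confluent flow theorem gives disjoint funnels whose groups have size at most $h(1+\ln\pi)=O(\Lambda^3)$, which is at most $\Lambda^4$. □

**Lemma 7.** *Starting from the singletons, one can merge cohesive families so that every node lies in fewer than $\Lambda$ composite blocks, and the final blocks can be ordered so that each has at least $k/4$ starts in $R$ or in earlier final blocks.*

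*Proof.* The *degree* of a nonempty family of blocks is the minimum number of starts that a member has in the union of the family. Singletons have rank 0. For $\ell=1,\dots,\Lambda$, phase $\ell$ repeats the following while the unmerged blocks of rank less than $\ell$ contain a family $\mathcal U$ of degree at least $\theta_\ell=2\ell\Lambda\lambda$.

1. While $\mathcal U$ has two disjoint subfamilies that are closed in $\mathcal U$, replace it by the smaller one.
2. Starting from $\mathcal U$, repeatedly add an unmerged block of rank less than $\ell$ that has more than $\lambda$ starts in the current union.
3. Merge the resulting family $\mathcal A$ into a block of rank $\ell$.

Step 1 has at most $\Lambda$ iterations, so it ends with degree at least $\theta_\ell-\Lambda\lambda>\lambda$. Every closed subfamily of $\mathcal A$ meets $\mathcal U$, as otherwise its earliest added member would violate closedness. Its intersection with $\mathcal U$ is closed in $\mathcal U$. Hence $\mathcal A$ is cohesive.

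We claim that $\mathcal U$ contains two blocks of rank $\ell-1$. This is clear for $\ell=1$. For $\ell>1$, step 2 of the previous phase ensures that each remaining block of smaller rank has at most $\lambda$ starts in any one block of rank $\ell-1$. If the claim failed, the members of $\mathcal U$ of smaller rank would form a family of degree at least $\theta_\ell-\Lambda\lambda-\lambda\ge\theta_{\ell-1}$. Then the previous phase would not have ended.

A block of rank $\ell$ thus has at least $2^\ell$ nodes, so phase $\Lambda$ creates no block. It follows that no family of final blocks has degree at least $\theta_\Lambda=k/4$. We obtain the order by repeatedly removing a block with fewer than $k/4$ starts in the remaining blocks. □

### 3.3 Routing

Fix the hierarchy of Lemma 7. A *jump* of a composite block is an artificial edge from one of its ports to any of its nodes. We use one color for each of the $t$ trees. A *state* consists of the following.

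- A partition of the nodes outside $R$ into blocks of the hierarchy, called *open* blocks.
- A set of *hubs*, each with one color.
- A set of colored *wires*. A wire is a walk that uses edges of $G$ and jumps of open blocks. Every position on a wire is either occupied by a hub of the wire's color or is *claimed*. No node is claimed at two positions, on the same wire or on different wires.
- For each open composite block and each color, a *feeder*: a wire of that color that ends at a port of the block.

For a color $c$, let $H_c$ be the digraph with these edges:

- all edges of $G$ that leave a hub of color $c$ or the last node of a wire of color $c$;
- an edge from the first to the last node of each wire of color $c$;
- edges from the last node of each feeder of color $c$ to all nodes of its block.

A state is *valid* if, in every $H_c$, all nodes are reachable from $R$. The digraphs $H_c$ do not change when we reroute a wire between its endpoints.

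We will repeatedly *expand* an open composite block, that is, replace it by its children. Every wire is created for some block and stays inside that block, and at most $t$ wires are created per block. Hence at most $w=t\Lambda$ wires meet any open block.

**Initial state.** The final blocks are open. Draw independent $p$-samples $T_1,\dots,T_t$ of all nodes. Their union has density at most $\Lambda^{-9}$, so with high probability the groups that meet it contain at most $\lambda/8$ starts of each final block.

Consequently, with probability at least $1/2$, the following holds for every final block $a$ and every color $c$. The sample $T_c$ contains a start $u$ of $a$ that lies in $R$ or in an earlier block, and whose group misses $T_1,\dots,T_{c-1}$.

We make $u$ a hub of color $c$. If $a$ is composite, we claim the funnel path from an out-neighbor of $u$ to the port, and this path becomes the feeder. Different colors receive different hubs and different funnels. The state is valid by induction along the order of the blocks.

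**Earlier hubs.** The expansion of a block $Q$ will draw $M$ independent $2p_Q$-samples of $Q$. Its new hubs will be members of these samples, together with at most $w$ further nodes of $Q$, called *exits*.

Let $O$ be the set of nodes of $Q$ that were sampled initially or for a proper ancestor of $Q$. All existing hubs in $Q$ lie in $O$, except for at most $w\Lambda$ exits. We call $O$ *harmless* if it is light, it contains at most $\pi/2$ ports of $Q$, and every port $x$ of $Q$ satisfies
$$\Pr_{S,E}\big[x\text{ does not work in }D(S\setminus O,\,X_0\cup X(E))\big]\le2\varepsilon.\tag{5}$$
Here $S$ and $E$ are independent samples of densities $2p_Q$ and $2p_QM$.

**Lemma 8.** *If all samples that define $O$ are drawn independently, then $O$ is harmless with probability at least $1-n^{-7}$.*

*Proof.* By (3), $O$ is a sample of density at most $\Lambda^{-8}$. The Chernoff bound gives the first two conditions.

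The set $S\setminus O$ is a sample of density at least $p_Q$. So the probability, over $O$, $S$ and $E$, that (4) holds but $x$ does not work is at most $n^{-10}$. By Markov's inequality, the conditional probability of this event given $O$ exceeds $\varepsilon$ with probability at most $n^{-10}/\varepsilon\le n^{-9}$. Otherwise Lemma 5 yields (5). A union bound over the ports completes the proof. □

**Lemma 9.** *Let $Q$ be an open composite block in a valid state, and let $O$ be harmless. With probability at least $1/2$ over its $M$ samples, $Q$ can be expanded so that the state remains valid.*

*Proof.* We proceed in four steps. During the expansion, wires may use jumps of $Q$ and of its children.

*Step 1: clearing funnels.* Treat the composite children $a$ one after another. For each wire meeting $a$, take its sequence of claimed nodes in $a$, and note its last position in $a$. As targets, take the funnels of $a$ that contain none of these last nodes, each ordered by distance to its port. Apply Lemma 2 with $b=1$.

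If a wire gets a proper prefix, ending at $v$, reroute it as follows. From $v$, follow the funnel to its port and claim this path. Then jump to the wire's last position in $a$. By Lemma 2, these funnel paths lie in distinct funnels and, beyond their first nodes, avoid all claims that remain.

Now at most $2w$ funnels of $a$ contain claimed nodes. Treating other children adds no claims in $a$.

*Step 2: sampling.* For each wire meeting $Q$, its *trace* is the sequence of its claimed nodes in $Q$, up to and including the tail of its first $Q$-jump if it has one. Let $Z$ be the set of nodes claimed at the last positions of the wires in $Q$.

Call a port *requested* if it is the tail of such a first jump or the end of a feeder of $Q$. There are at most $2w$ requested ports. Choose also distinct ports $x_1,\dots,x_M$ that are not hubs. This is possible because $\pi/2-w\Lambda\ge M$.

Now draw the $2p_Q$-samples $S_1,\dots,S_M$. A group of a child, together with its funnel, is *owned* by the least $j$ for which $S_j$ meets the group. Put
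$$D_j=D\big(S_j\setminus O,\ X_0\cup X(S_1\cup\dots\cup S_{j-1})\big).$$
Every witness in $D_j$ belongs to a group owned by $j$, and no node is a witness for two indices. Let $C_j$ be the set of children that reach all children in $D_j$. It is either empty or the unique source of $D_j$.

A port *fits* $j$ if it works in $D(S_j\setminus O,\,X_0\cup X(\bigcup_{i\ne j}S_i))$. For a set $Y$ consisting of $Z$ and one prefix of each trace, let $D_j^Y$ arise from $D_j$ by also deleting the groups whose funnels meet $Y$.

With probability $1-o(1)$, the following all hold.

**(a)** Every requested port fits at least $M/2$ indices. For all but $M/10$ indices $j$, the port $x_j$ fits at least $M/2$ indices and lies in none of the $M$ samples.

By (5) and Markov's inequality, a given port fits fewer than $M/2$ indices with probability at most $4\varepsilon$. In type II, a union bound over the requested ports costs $8w\varepsilon=o(1)$. In type I, all ports fit the same indices. A given port is sampled with probability at most $\Lambda^{-9}$, so the second assertion follows from Markov's inequality as well.

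**(b)** In type II, every child lies in at most $50\Lambda$ of the sets $C_j$.

This follows from (2) and the Chernoff bound, since $D_j\subseteq D(S_j,X_0)$.

**(c)** For every choice of $Y$, all but at most $w$ of the digraphs $D_j^Y$ have a unique source.

The union of the samples is light with probability $1-o(1)$. Fix $Y$ and $j$, and condition on $S_1,\dots,S_{j-1}$ with a light union. Regard the nodes of $O$ as deleted starts. Each of $X_0$, $O$, the earlier samples and $Y$ deletes at most $\lambda/8$ starts per child. For $Y$ this follows from Step 1 and $2w\Lambda^4\le\lambda/8$. By Lemma 3, index $j$ fails with probability at most $n^{-20}$. A union bound over all $Y$ and all sets of $w$ indices gives $(n+1)^wM^wn^{-20w}=o(1)$.

From now on we assume (a)–(c).

*Step 3: stopping wires.* Let $e_j$ be the child containing $x_j$. Target $j$ consists of the nodes of

- all funnels owned by $j$ in children that reach $e_j$ in $D_j$, and
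- in type II, all funnels of children in $C_j$.

Order these nodes first by the distance of their child to $e_j$ in $D_j$, and then by their distance to the port within their funnel. Break ties by one fixed order of all nodes. By (b), each node lies in at most $b=50\Lambda+1$ targets.

We *reject* $j$ if $x_j$ is exceptional in (a), if target $j$ meets $Z$, or if $S_j$ is the first sample to contain some earlier exit. Apply Lemma 2 to the traces and the unrejected targets. Let $Y$ consist of $Z$ and the resulting prefixes.

A path in $D_j$ translates into a piece of wire as follows. Suppose we are at a port of a composite child $a$, or at the node of a singleton $a$. To follow an edge $a\to a'$, we jump to its witness $u$ (in a singleton we are already there) and make $u$ a hub. If $a'$ is composite, we enter the funnel of $u$'s group and claim the path to its port. If $a'$ is a singleton, we step to its node. In the last child we can move to any prescribed node.

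Consider a wire with a proper prefix. Its last node $v$ is the smallest element of $Y$ in some unrejected target $j$. From $v$ we follow its funnel to the port, and then a shortest path in $D_j$ to $e_j$. We move to $x_j$, which becomes a hub and is an exit. From there we take a $Q$-jump to the wire's last position in $Q$.

All newly claimed nodes precede $v$ in target $j$, so they avoid $Y$. Different stopped wires use different indices. Their first funnels are distinct, since all targets order a common funnel in the same way. Their later funnels avoid $Y$ and are owned by their own indices. Thus no node is claimed twice.

If an unstopped wire has a $Q$-jump, redirect its first $Q$-jump to its last position in $Q$. Now all old claims that remain in $Q$ lie in $Y$. Every wire has at most one $Q$-jump, and the tail of that jump fits at least $M/2$ indices.

*Step 4: replacing the jumps and feeders of $Q$.* At most $2w$ tasks remain, one for each $Q$-jump and one for each feeder of $Q$. Each task begins at a port $x$. For one task after another, choose an index $j$ such that

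- $x$ fits $j$, and $j$ is not rejected;
- target $j$ misses $Y$, and $D_j^Y$ has a unique source;
- $j$ was not used by an earlier task;
- in type II, $C_j$ contains no entry child of an earlier task (defined below).

These conditions exclude at most $M/2+M/10+O(w\Lambda)<M$ indices, so a choice exists. Since target $j$ misses $Y$, the index $j$ was not used in Step 3.

As $D_j^Y$ has a unique source, $C_j$ is nonempty. All edges of $D_j$ within $C_j$ survive in $D_j^Y$, because their funnels lie in target $j$. Hence $C_j$ is the source of $D_j^Y$.

We enter $C_j$ at an *entry child*.

- In type I, the entry child is $a^*$. It lies in $C_j$, and $x$ is one of its ports.
- In type II, since $x$ fits $j$, it is a start of some child in $C_j$, in a group that meets no $S_i$ with $i\ne j$. This is the entry child. If it is composite, we enter it through the funnel of that group. The funnel lies in target $j$, so it avoids $Y$. It is owned by no other index, and no other task has the same entry child. If the entry child is a singleton, we step to its node.

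For a jump, we take a path in $D_j^Y$ from the entry child to the child containing the head of the jump. Its translation replaces the jump.

For a feeder, we take a spanning out-tree of $D_j^Y$ rooted at the entry child. The witnesses of its edges become hubs of the feeder's color. The corresponding funnel paths are claimed and become feeders of the children. In type I, the old feeder becomes the feeder of $a^*$. In type II, a composite entry child gets the funnel path entered from $x$ as its feeder. In the new digraph $H_c$, every node of $Q$ is reachable from $x$.

Apart from the entry funnels, each task uses only funnels that are owned by its own index and avoid $Y$, and it uses at most one funnel per child. So claims remain distinct. The witnesses used lie outside $O$, are not exits, and belong to only one index. So every hub has one color.

All $Q$-jumps have disappeared, and each composite child has a feeder of each color. The new state is valid. □

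**Theorem 2.** *There is a constant $C$ such that every $k$-connected digraph with $k\ge Ct^2\log^{25}n$ has $t$ spanning trees of load at most 2.*

*Proof.* Create the initial state and expand the composite blocks from the top down. At each stage, draw the samples conditioned on success. Abort if we reach a block whose set $O$ is not harmless.

Each conditioning is on an event of probability at least $1/2$. The set $O$ of a fixed block depends on at most $\Lambda$ stages. By Lemma 8, we abort at this block with probability at most $2^\Lambda n^{-7}$. There are fewer than $n$ composite blocks, so some run never aborts.

At the end of that run, all open blocks are singletons, and all wires are walks in $G$. Identify the nodes of $R$ with $r$ again. By validity, every node is reachable from $r$ through hubs of color $c$ and nodes claimed by wires of color $c$. This gives a spanning tree whose routers are all among these nodes. Every node is a hub of at most one color and is claimed by at most one wire. Hence the load is at most 2. □

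### 3.4 Tight Example

The load in Theorem 2 cannot be lowered to 1. For $k\ge2$, take $k$ paths
$$r\to v_{i,1}\to\dots\to v_{i,k}\to z_i\qquad(i=1,\dots,k).$$
Add edges from each $z_i$ to all other non-root nodes on these paths. For each $i$, add a node $s_i$ whose in-neighbors are $v_{i,1},\dots,v_{i,k}$. The digraph has $n=(k+1)^2$ nodes.

It is $k$-connected. Deleting fewer than $k$ nodes leaves one path intact, and the last node of this path reaches all remaining path nodes. Every $s_i$ keeps an in-neighbor.

In any spanning tree, a node $z_i$ of least depth is reached along its whole path. All in-neighbors of $s_i$ are therefore routers of this tree, and every other tree needs one of them. So there are no two trees of load 1, although $k=\sqrt n-1$.

Some dependence on $n$ is also necessary, even in acyclic digraphs. Give $r$ exactly $2k-1$ out-neighbors, and for each $k$ of them add a node with these in-neighbors. This digraph is $k$-connected with $k=\Theta(\log n)$. Each tree has at least $k$ routers among the $2k-1$ nodes, so any four trees have load at least 3.

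## 4 Hardness of Approximation

We now let the long paths of Section 3.4 encode truth assignments.

**Theorem 3.** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish instances of RDST with $\mathrm{OPT}=1$ from instances with $\mathrm{OPT}>n^{1/2-\varepsilon}$.*

*Proof.* Let $\varphi$ be a 3-CNF formula with $\nu$ variables, and let $N\ge2$ be its total number of variables and clauses. Put $t=N^{\lceil1/\varepsilon\rceil}$. We build $t$ copies of the following gadget, sharing only the root.

Copy $i$ has junctions $r=y_{i,0},y_{i,1},\dots,y_{i,\nu}=z_i$. For the $j$th variable, there are two paths from $y_{i,j-1}$ to $y_{i,j}$, one for each of its literals. Each path has $t$ inner nodes. For each clause, the copy has a node whose in-neighbors are the inner nodes of the paths of the clause's literals. Finally, every $z_i$ has edges to all other non-root junctions and all inner path nodes of all copies.

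Suppose that $\varphi$ has a satisfying assignment. To tree $c$ we assign

- the non-root junctions of copy $c$;
- the inner nodes of the paths of false literals in copy $c$;
- the $c$th inner node of every path of a true literal, in every copy.

These $t$ sets are disjoint. Using only its own nodes as routers, tree $c$ reaches $z_c$, and from there all junctions and path nodes. It reaches each clause node through a true literal. Thus $\mathrm{OPT}\ge t$.

Suppose that $\varphi$ is unsatisfiable, and consider any spanning tree. Its path to a node $z_i$ of least depth traverses one literal path for every variable of copy $i$. Set these literals to false. Some clause is falsified, and all in-neighbors of its node in copy $i$ are routers of the tree. Every other tree uses one of them. Thus $\mathrm{OPT}=1$.

The digraph has $n\le4Nt^2$ nodes, so $n^{1/2-\varepsilon}\le2\sqrt N\,t^{1-2\varepsilon}<t$. □

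## 5 Concluding Remarks

RDST has a logarithmic approximation ratio on acyclic digraphs, whereas on general digraphs the correct exponent of $n$ is $1/2$. If a node may be a router twice, connectivity $t^2\operatorname{polylog}n$ guarantees $t$ trees in every digraph.

We do not know whether $t^2$ can be replaced by $t$. The square enters through (3), because every block must serve up to $2w$ arbitrary ports without a single failure. We have not optimized the power of the logarithm. A near-linear and algorithmic version of Theorem 2 would give a polylogarithmic approximation for RDST with load 2.
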